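\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{On the Optimal Recovery of Graph Signals\\ from Random Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A smooth signal on a graph is to be recovered from its values at randomly drawn vertices.
How small can the worst-case error be, and which method achieves it?
For a fixed set of labeled vertices, Foucart, Liao, and Veldt showed how to tune Laplacian regularization so that it is optimal.
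For random labels, regularization can be polynomially far from optimal, however it is tuned.
We determine the minimal error for every connected weighted graph, every label distribution, and every noise level, up to absolute constants in the error and in the number of labels.
The answer is an explicit formula in the eigenvalues of vertex subsets, and it is attained by a linear map obtained from semidefinite programs.
When errors are weighted according to the label distribution, a single map is near optimal for all smoothness and noise levels at once, so no parameter is left to tune.
\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning predicts a signal on all vertices of a graph from a few labels, on the premise that the signal changes little across edges.
The classical method minimizes the Laplacian energy plus a data-fidelity term \cite{ZGL,BMN}.
Foucart, Liao, and Veldt \cite{FLV} studied it through optimal recovery.
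For any fixed set of labeled vertices, they computed a regularization parameter that minimizes the worst-case error among all methods, provided that the smoothness and noise levels are known.

In that analysis, the worst signal is chosen with knowledge of the labeled vertices, so it can dip sharply at each of them.
In most learning problems, the signal exists first and the labeled vertices are drawn at random.
Regularization then degenerates at low label rates \cite{NSZ}, and many substitutes have been proposed \cite{ACRWJ,SOZ,CCTS}.
To our knowledge, the best achievable error has been found explicitly only in special situations.
These include Euclidean domains \cite{KNS}, neighborhood graphs \cite{GBT}, and label distributions that the user may design \cite{WW,Kri,DC}; choosing the labeled vertices outright is yet another problem \cite{WZLZ,JMP}.
For a prescribed distribution, the standard sufficient conditions involve the coherence of a subspace and a logarithmic factor \cite{CDL,PTGV}.
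The closest general result is due to Pathak, Wainwright, and Xiao \cite{PWX}.
For ellipsoidal models with random noise, they characterize the minimax risk as a supremum, over covariance matrices, of the expected trace of a random matrix inverse.

This article settles the question on all graphs, up to absolute constants.
Suppose that $n$ exact labels are drawn from a distribution $\mu$, and let $\la_k(A)$ be the $k$th Dirichlet eigenvalue of a vertex set $A$.
The minimal squared error over signals of unit energy is then governed by
$$
\max_{A,\,k} \ \frac{(1-\mu(A)/k)^n}{\la_k(A)} .
$$
Thus the only obstacle to recovery is a region with more low-frequency modes than labels.
This is the obstacle behind Landau's necessary density condition \cite{Lan}, and on graphs it turns out that there is no other.
No regularity of the graph is assumed and no logarithm is lost.
Theorem~\ref{ThmMain} proves this in a form that allows labeling errors and a mismatch between where labels are drawn and where predictions are wanted.
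In the absence of such a mismatch, Theorem~\ref{ThmFree} removes the need to know the smoothness and noise levels, a difficulty pointed out in \cite{FLV}, and Theorem~\ref{ThmGauss} gives the minimax rate under Gaussian noise.

\section{Optimal Recovery with Random Labels}

Let $G$ be a connected undirected graph on a set $V$ of $N\ge2$ vertices, with weights $w_{x,x'}\ge0$ and Laplacian $L$.
For a function $u$ from $V$ into a Euclidean space, its energy is
$$
\cL(u)=\frac12\sum_{x,x'\in V}w_{x,x'}\,|u(x)-u(x')|^2 ,
$$
so that $\cL(f)=\langle Lf,f\rangle$ for $f\in\bR^V$.
Two probability distributions on $V$ are given.
Labels are drawn from $\mu$, and errors are weighted by $\nu$.
We write $\|u\|_\nu^2=\sum_x\nu(x)|u(x)|^2$, with associated inner product $\langle\cdot,\cdot\rangle_\nu$, and likewise for $\mu$.
Neither distribution needs full support, so the quantity of interest may be the whole signal, its restriction to a subset, or its value at one vertex.
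We discard the trivial case where $\mu=\nu$ is a point mass.

The unknown signal $f\in\bR^V$ and labeling error $e\in\bR^V$ satisfy
$$
\cL(f)\le\eps^2,\qquad \|e\|_\mu\le\eta,
$$
for some $\eps>0$ and $\eta\ge0$.
They are otherwise arbitrary, but they are fixed before the vertices $x_1,\ldots,x_n$ are drawn independently from $\mu$.
A recovery map $\Delta$ receives the pairs $(x_i,y_i)$, where $y_i=f(x_i)+e(x_i)$, and returns an element of $\bR^V$.
We want to know the minimal worst-case error
$$
R_n=R_n(\eps,\eta)=\inf_\Delta\ \sup_{\cL(f)\le\eps^2,\ \|e\|_\mu\le\eta}\ \bE\,\big\|f-\Delta\big((x_i,y_i)_{i\le n}\big)\big\|_\nu^2 .
$$
The infimum includes nonlinear and randomized maps.
A map is called linear if it is linear in $(y_i)$ for each choice of $(x_i)$.

\section{Determination of the Minimal Error}

We first introduce the spectral quantities in which the answer is expressed.
We then treat arbitrary $\mu$ and $\nu$, and finally the case $\mu=\nu$.

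\subsection{Rundown on local spectra}

For $A\subseteq V$ and $k\ge1$, define
\begin{equation}
\label{Kappa}
\ka_k(A)=\max_{\substack{H\subseteq\bR^V\\ \dim H=k}}\ \min_{h\in H\setminus\{0\}}\
\frac{\|h\|_\nu^2}{\cL(h)/\eps^2+\|h\,\mathbf 1_{V\setminus A}\|_\mu^2/\eta^2}.
\end{equation}
We say that a function \emph{lives on} $A$ if it vanishes on $\supp(\mu)\setminus A$.
When $\eta=0$, the second term of the denominator is dropped and $H$ must consist of functions living on $A$.
A maximum over no subspace is $0$.
If $\eta=0$ and $\mu$ has full support, then $\ka_k(A)=\eps^2/\la_k(A)$, with Dirichlet eigenvalues taken relative to $\nu$.

Since $G$ is connected, $\ka_k(A)$ is finite unless $k=1$ and $\mu(A)=1$.
All other pairs $(A,k)$ are called admissible, and we set
\begin{equation}
\label{Rho}
\rho_n=\rho_n(\eps,\eta)=\max_{(A,k)\ \rm admissible}\Big(1-\frac{\mu(A)}{k}\Big)^n\ka_k(A)>0 .
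\end{equation}

Labeling errors can be absorbed into the graph by attaching a pendant vertex to each vertex of $\supp(\mu)$, see \S1 of the supplementary material.
\emph{All lemmas are therefore stated for $\eps=1$ and $\eta=0$.}
They involve the finite, nonincreasing function
$$
\theta(D)=\max\{\ka_k(A): k>D\mu(A)\},\qquad D\ge1 .
$$
In words, no set $A$ carries more than $D\mu(A)$ modes with eigenvalue below $1/\theta(D)$.
Because $1-t\ge4^{-t}$ on $[0,1/2]$,
\begin{equation}
\label{ThetaRho}
\theta(D)\le4^{n/D}\rho_n\qquad\mbox{for }D\ge2 .
\end{equation}
The function $\theta$ will be used through the following counting inequality, proved in \S2.

\begin{lem}
\label{LemCount}
Let $D\ge1$, let $u$ be a vector-valued function living on $A$, and let $0\preceq\Sigma\preceq\Sigma_u:=\sum_x\nu(x)u(x)u(x)^*$.
Then
$$
\tr\Sigma\le\big(\mbox{sum of the $\lfloor D\mu(A)\rfloor$ largest eigenvalues of }\Sigma\big)+\theta(D)\,\cL(u).
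$$
In particular, $\|u\|_\nu^2\le D\mu(A)\|\Sigma_u\|_{\rm op}+\theta(D)\cL(u)$.
\end{lem}

Finally, the form $\|\cdot\|_\nu^2+\cL$ is positive definite, so we may fix a basis of $\bR^V$ that diagonalizes both summands.
For $\Theta\ge0$, let $U_\Theta$ be spanned by the basis vectors $h$ with $\|h\|_\nu^2>\Theta\cL(h)$, and $U'_\Theta$ by the others.
These two spaces are orthogonal for both forms, and
\begin{equation}
\label{Split}
\Theta\,\cL\le\|\cdot\|_\nu^2\ \mbox{ on }U_\Theta,\qquad \|\cdot\|_\nu^2\le\Theta\,\cL\ \mbox{ on }U'_\Theta .
\end{equation}
The spaces $U_\Theta$ are called spectral subspaces.
There are at most $N$ of them, and $\|\cdot\|_\nu$ is a norm on each.

\subsection{Near optimality for arbitrary label distributions}

Here is the main result.
No effort has been made to reduce the constants.

\begin{thm}
\label{ThmMain}
For all $G$, $\mu$, $\nu$, $\eps$, $\eta$ as above and all $n\ge1$,
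$$
R_n\ge10^{-6}\rho_{1000\,n}\qquad\mbox{and}\qquad R_{4000\,n}\le10^6\rho_n .
$$
The upper bound is achieved by a deterministic linear map, which is built from the solutions of polynomially many semidefinite programs of polynomial size.
\end{thm}

Four lemmas, proved in \S3--\S6, enter the argument.
The first two give the lower bound.
Lemma~\ref{LemLower} is a localized form of a classical dimension count \cite{Nov}.
It becomes too weak when $k$ is large and $n\mu(A)>k$.
Lemma~\ref{LemDich} repairs this: from a family of modes, one can produce either a denser family or a single well-localized mode.
Its proof cuts a spectral embedding along directions, an idea taken from work on higher-order Cheeger inequalities \cite{LOT}.

\begin{lem}
\label{LemLower}
If $(A,k)$ is admissible and $n_A=\#\{i\le n:x_i\in A\}$, then $R_n\ge\bE[(1-n_A/k)_+]\,\ka_k(A)$.
Consequently,
$$
R_n\ge\tfrac12\theta(2n),\qquad R_n\ge(1-\mu(A))^n\ka_1(A)\ \mbox{ if }\mu(A)<1,\qquad R_n\ge2^{-n}\ka_2(V).
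$$
\end{lem}

\begin{lem}
\label{LemDich}
For every $D\ge1$, either $\theta(D)\le8\,\theta(2D)$, or some set $A'$ satisfies $\mu(A')\le576/D$ and $\ka_1(A')\ge10^{-6}\theta(D)$.
\end{lem}

For the upper bound, the difficulty is that low-frequency eigenvectors may have tall peaks, and may be large where labels are rare.
We replace point evaluations by bounded functionals that imitate them.
An \emph{$(\alpha,\Theta)$-probe} consists of a spectral subspace $U$, with $\nu$-orthogonal projector $\Pi$, and of a random triple $(x,s,b)\in V\times\bR\times U$ with $x\sim\mu$ and $\|b\|_\nu\le1$, such that
\begin{align}
\label{P1}
\|f-\Pi f\|_\nu^2&\le\Theta\,\cL(f) &&\mbox{for all }f\in\bR^V,\\
\label{P2}
\bE\,\langle b,g\rangle_\nu^2&\ge\alpha\|g\|_\nu^2 &&\mbox{for all }g\in U,\\
\label{P3}
\bE\,\big(sf(x)-\langle b,f\rangle_\nu\big)^2&\le5\alpha\Theta\,\cL(f) &&\mbox{for all }f\in\bR^V.
\end{align}
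Lemma~\ref{LemProbe} is the heart of the article.
Rumin \cite{Rum} derived local eigenvalue counts from pointwise bounds on spectral projectors, and the lemma goes in the opposite direction.
Lemma~\ref{LemStart}, a factorization argument in the style of Nikishin and Maurey, supplies a crude starting point.

\begin{lem}
\label{LemProbe}
For every $D\ge1$ and every $\Theta\ge2500\,\theta(D)$, there is a $(1/(144D),\Theta)$-probe with $U=U_\Theta$.
\end{lem}

\begin{lem}
\label{LemStart}
There is a rule that selects one of $n+2$ random vertices, without looking at the labels, such that the constant signal $g$ equal to the selected label satisfies $\bE\|f-g\|_\nu^2\le25\cdot8^n\rho_n\cL(f)$ for all $f$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
By \S1, we may assume $\eps=1$ and $\eta=0$, at the cost of a factor $2$ in the upper bound.

\emph{Lower bound.}
Let $D\ge1152$.
Apply Lemma~\ref{LemDich} to $D,2D,4D,\ldots$, and stop at the first $2^iD$ that is at least $2n$ or satisfies the second alternative.
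Then $\theta(D)\le8^i\theta(2^iD)$ and $8^i\le\max\{1,4n/D\}^3\le\exp(12n/D)$.
By Lemma~\ref{LemLower}, $\theta(2^iD)$ is at most $2R_n$ or at most $10^6(1-576/D)^{-n}R_n\le10^6\exp(800n/D)R_n$.
In both cases,
\begin{equation}
\label{ThetaR}
\theta(D)\le10^6\exp(1000\,n/D)\,R_n .
\end{equation}
Given an admissible pair, put $t=\mu(A)/k$.
We must show that $(1-t)^{1000n}\ka_k(A)\le10^6R_n$.
If $t<1/1152$, use $\ka_k(A)\le\theta(D)$ and let $D$ increase to $1/t$ in \eqref{ThetaR}.
If $t\ge1/1152$ and $k\ge2$, then $(1-t)^{1000n}\ka_k(A)\le2^{-n}\ka_2(V)\le R_n$.
The case $k=1$ is part of Lemma~\ref{LemLower}.

\emph{One sweep.}
Fix an $(\alpha,\Theta)$-probe and a batch of $m$ labels.
For each $x_i$ in the batch, draw $(s_i,b_i)$ independently from the law of $(s,b)$ given $x=x_i$.
A sweep takes an estimate $g$, replaces it by $\Pi g$, and performs the randomized Kaczmarz updates \cite{SV}
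\begin{equation}
\label{Update}
g\leftarrow g+\big(s_iy_i-\langle b_i,g\rangle_\nu\big)\,b_i,\qquad i=1,\ldots,m .
\end{equation}
With $\xi_i=s_iy_i-\langle b_i,f\rangle_\nu$, an update turns $z=\Pi f-g\in U$ into $z'=z-(\langle b_i,z\rangle_\nu+\xi_i)b_i$.
Expanding the square gives
\begin{equation}
\label{Step}
\|z'\|_\nu^2\le\|z\|_\nu^2-\langle b_i,z\rangle_\nu^2+\xi_i^2 ,
\end{equation}
whatever the value of $\xi_i$.
The recursion is affine in $z$, so the input $g$ and output $g'$ of the sweep are related by
$$
f-g'=r+K(f-g).
$$
Here $K$ is $\Pi$ followed by the recursion with all $\xi_i=0$, and $r=f-\Pi f+\zeta$, where $\zeta\in U$ is the result of the recursion started at $z=0$.
Neither $r$ nor $K$ depends on $g$.
By \eqref{P2} and \eqref{Step}, $K$ is always a contraction for $\|\cdot\|_\nu$, and $\bE\|Kh\|_\nu^2\le\exp(-\alpha m)\|h\|_\nu^2$ for each fixed $h$.
Using \eqref{P3} too, we get $\bE\|\zeta\|_\nu^2\le5\Theta\cL(f)$ by induction on $i$.
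Hence $\bE\|r\|_\nu^2\le6\Theta\cL(f)$ by \eqref{P1}.

\emph{Chaining the sweeps.}
Let $J=\lceil\log_2n\rceil$ and $D_j=2^{J+1-j}$ for $0\le j\le J$, so that $2^{j-2}<n/D_j\le2^{j-1}$.
Lemma~\ref{LemProbe} and \eqref{ThetaRho} provide $(\alpha_j,\Theta_j)$-probes with $\alpha_j=1/(144D_j)$ and $\Theta_j\le2500\cdot2^{2^j}\rho_n$.
Form two disjoint batches of $m=1728n$ labels and a third batch of $n+2$ labels.
Let $g_{J+1}$ come from Lemma~\ref{LemStart} and the third batch, and put $r_{J+1}=f-g_{J+1}$.
For $j=J,\ldots,0$, obtain $g_j$ from $g_{j+1}$ by a sweep with the $j$th probe.
This sweep uses the first batch if $j$ is even and the second if $j$ is odd, with fresh draws of the $(s_i,b_i)$.
Then
\begin{equation}
\label{Unroll}
f-g_0=r_0+\sum_{j=0}^JK_0\cdots K_{j-1}\,(K_jr_{j+1}).
\end{equation}
The factor $K_0\cdots K_{j-1}$ is always a contraction, so its dependence on the batches is harmless.
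The factors $K_j$ and $r_{j+1}$ are independent.
Since $\alpha_jm\ge3\cdot2^j$ and $\bE\|r_{j+1}\|_\nu^2\le15000\cdot8^{2^j}\rho_n\cL(f)$ for $0\le j\le J$, the triangle inequality yields
$$
\big(\bE\|f-g_0\|_\nu^2\big)^{1/2}\le\big(15000\,\rho_n\cL(f)\big)^{1/2}\Big(\sqrt2+\sum_{j\ge0}\big(8\exp(-3)\big)^{2^{j-1}}\Big)\le3\big(15000\,\rho_n\cL(f)\big)^{1/2}.
$$
This proves the upper bound for a randomized linear map.
The deterministic version and its computation are given in \S7.
\end{proof}

\begin{rk}
Coarse-to-fine correction is a standard device in randomized approximation \cite{WW,Kri}, where each level receives new samples.
Here that would cost a logarithmic factor.
Alternating between two batches avoids it.
\end{rk}

\begin{rk}
The global setting of \cite{FLV}, with a diagonal quantity of interest, corresponds to $\mu$ uniform on the labeled set and $n\to\infty$.
In this limit $\rho_n$ tends to $\ka_1(\emptyset)$, which is the least $\ka$ with $\ka\,(L/\eps^2+{\rm diag}(\mu)/\eta^2)\succeq{\rm diag}(\nu)$.
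After normalization, this is the value of their semidefinite program to within a factor $2$.
\end{rk}

\begin{rk}
The theorem compares errors at sample sizes that differ by a constant factor, and we do not claim that $R_n\asymp\rho_n$ always holds.
It does hold for $n\ge4000$ whenever $\rho_{2n}/\rho_n$ is bounded below, with constants depending on that bound.
\end{rk}

\subsection{Near optimality without parameters}

The map of Theorem~\ref{ThmMain} depends on $\eps/\eta$, as does the optimal parameter of \cite{FLV}.
This dependence disappears in the usual learning scenario $\mu=\nu$.
Write $\rho_n^\circ=\rho_n(1,0)$, and let $C$ denote absolute integer constants.
The next result is proved in \S8.

\begin{thm}
\label{ThmFree}
Let $\mu=\nu$ and $n\ge1$.
There is a linear map $\Delta$, computed by semidefinite programming from $G$, $\mu$, and $n$ alone, that uses $Cn$ labels and satisfies
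$$
\bE\big\|f-\Delta\big((x_i,y_i)_i\big)\big\|_\mu^2\le C\big(\rho_n^\circ\,\cL(f)+\|e\|_\mu^2\big)\qquad\mbox{for all }f,e\in\bR^V.
$$
Moreover, $R_n(\eps,\eta)\ge\max\{10^{-6}\eps^2\rho^\circ_{1000n},\,\eta^2\}$.
Hence the map built for $1000n$ has worst-case error at most a constant times $R_n(\eps,\eta)$, simultaneously for all $\eps$ and $\eta$.
\end{thm}

The same tools handle statistical noise.
Let $R_n^\sigma$ be defined like $R_n$ when independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$, are also added to the labels.
Let $0=\la_1<\la_2\le\cdots$ be the eigenvalues of $\cL$ relative to $\|\cdot\|_\mu^2$, continued by $+\infty$.
The proof of the following result is in \S9.
Its map depends on $\eps/\sigma$, but not on $\eta$.

\begin{thm}
\label{ThmGauss}
Let $\mu=\nu$ and set
$$
\Phi_n=\eps^2\rho_n^\circ+\eta^2+\min_{k\ge1}\Big(\frac{\eps^2}{\la_{k+1}}+\frac{\sigma^2k}{n}\Big).
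$$
Then $R_n^\sigma\ge\Phi_{Cn}/C$ and $R^\sigma_{Cn}\le C\,\Phi_n$, and the upper bound is achieved by a linear map.
\end{thm}

\section{Validation on Examples}

In this section, $\mu=\nu$ is uniform and $\eta=0$.
The quantities $\ka_k(A)$ are computed with $\eps=1$.

\emph{Regularization is not near optimal.}
Let $G$ be the torus $(\mathbb Z/M\mathbb Z)^d$ with unit weights and $M,d\ge3$.
Implied constants may depend on $d$.
Its eigenvalues satisfy $\la_{r+1}\asymp M^{d-2}r^{2/d}$ for $1\le r<N$.
By translation invariance, the squares of the normalized eigenvectors with eigenvalue below $\la_{r+1}$ sum to at most $r$ at each vertex.
By Bessel's inequality, $k$ orthonormal functions living on $A$ therefore have total squared norm at most $r\mu(A)$ along these eigenvectors.
With $t=\mu(A)/k$, this gives
$$
\ka_k(A)\le\frac1{(1-rt)\la_{r+1}}\qquad\mbox{whenever }rt<1 .
$$
Taking $r=\max\{1,\lfloor1/(2t)\rfloor\}$ yields $\rho_n^\circ\lesssim\la_2^{-1}n^{-2/d}$.
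Set $\eps^2=\la_2/2$.
Theorem~\ref{ThmMain} (or a single label, if $n<4000$) and Lemma~\ref{LemLower} with $(A,k)=(V,2n)$ show that
$$
R_n\asymp n^{-2/d},\qquad 1\le n\le N/2 .
$$
Now let $f$ be the cosine of $2\pi/M$ times the first coordinate, so that $\|f\|_\mu^2=1/2$ and $\cL(f)=\eps^2$.
Let $g$ minimize $(1-\tau)\cL(g)+\tau\sum_i(g(x_i)-y_i)^2$ for some $\tau\in(0,1)$.
Comparison with the signal equal to $f$ at the labeled vertices and to $0$ elsewhere gives $\cL(g)\le4dn$.
If $n\le\la_2/(32d)\asymp M^{d-2}$, the component of $g$ along $f$ has squared norm at most $4dn/\la_2\le1/8$, and so $\|f-g\|_\mu^2\ge1/8$.
This is the degeneracy of \cite{NSZ}.
Even with $\tau$ chosen by an oracle that knows $f$, regularization misses the optimum by a factor of order $n^{2/d}$.

\emph{Both variables in \eqref{Rho} are needed.}
Suppose that one vertex $x$ is attached to the rest of a graph by a single edge of weight $\delta\to0$.
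The pair $(\{x\},1)$ contributes $(1-1/N)^n/(N\delta)$.
The pairs with $A=V$ contribute at most $(1+o(1))2^{-n}/(N\delta)$, so they miss the answer by a factor exponential in $n$.

The pairs with $k=1$, which form the spectral profile of \cite{GMT}, do not suffice either.
Scale the $d$-dimensional hypercube so that $\la_2=\cdots=\la_{d+1}=1$.
Gross's inequality ${\rm Ent}_\mu(h^2)\le2\cL(h)$ \cite{Gro} gives $\ka_1(A)\le2/\ln(1/\mu(A))$, so these pairs contribute $O(1/\ln n)$.
Yet $R_n(1,0)\ge1/2$ for $2n\le d+1$, by Lemma~\ref{LemLower}.

\begin{thebibliography}{99}

\bibitem{BMN} M. Belkin, I. Matveeva, and P. Niyogi, ``Regularization and semi-supervised learning on large graphs,'' \emph{COLT}, 2004.

\bibitem{CCTS} J. Calder, B. Cook, M. Thorpe, and D. Slep\v{c}ev, ``Poisson learning: graph based semi-supervised learning at very low label rates,'' \emph{ICML}, 2020.

\bibitem{CDL} A. Cohen, M. Davenport, and D. Leviatan, ``On the stability and accuracy of least squares approximations,'' \emph{Found. Comput. Math.}, 2013.

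\bibitem{DC} M. Dolbeault and A. Cohen, ``Optimal pointwise sampling for $L^2$ approximation,'' \emph{J. Complexity}, 2022.

\bibitem{ACRWJ} A. El Alaoui, X. Cheng, A. Ramdas, M. Wainwright, and M. Jordan, ``Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning,'' \emph{COLT}, 2016.

\bibitem{FLV} S. Foucart, C. Liao, and N. Veldt, ``On the optimal recovery of graph signals,'' arXiv:2304.00474, 2023.

\bibitem{GMT} S. Goel, R. Montenegro, and P. Tetali, ``Mixing time bounds via the spectral profile,'' \emph{Electron. J. Probab.}, 2006.

\bibitem{GBT} A. Green, S. Balakrishnan, and R. Tibshirani, ``Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs,'' \emph{AISTATS}, 2021.

\bibitem{Gro} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, 1975.

\bibitem{JMP} J. John, S. Meierhans, and M. Probst Gutenberg, ``An approximation algorithm for graph label selection,'' arXiv:2605.18623, 2026.

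\bibitem{Kri} D. Krieg, ``Optimal Monte Carlo methods for $L^2$-approximation,'' \emph{Constr. Approx.}, 2019.

\bibitem{KNS} D. Krieg, E. Novak, and M. Sonnleitner, ``Recovery of Sobolev functions restricted to iid sampling,'' \emph{Math. Comp.}, 2022.

\bibitem{Lan} H. J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, 1967.

\bibitem{LOT} J. R. Lee, S. Oveis Gharan, and L. Trevisan, ``Multiway spectral partitioning and higher-order Cheeger inequalities,'' \emph{J. ACM}, 2014.

\bibitem{NSZ} B. Nadler, N. Srebro, and X. Zhou, ``Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data,'' \emph{NeurIPS}, 2009.

\bibitem{Nov} E. Novak, ``Optimal linear randomized methods for linear operators in Hilbert spaces,'' \emph{J. Complexity}, 1992.

\bibitem{PWX} R. Pathak, M. Wainwright, and L. Xiao, ``Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints,'' \emph{Ann. Statist.}, 2024.

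\bibitem{PTGV} G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, ``Random sampling of bandlimited signals on graphs,'' \emph{Appl. Comput. Harmon. Anal.}, 2018.

\bibitem{Rum} M. Rumin, ``Spectral density and Sobolev inequalities for pure and mixed states,'' \emph{Geom. Funct. Anal.}, 2010.

\bibitem{SOZ} Z. Shi, S. Osher, and W. Zhu, ``Weighted nonlocal Laplacian on interpolation from sparse data,'' \emph{J. Sci. Comput.}, 2017.

\bibitem{SV} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, 2009.

\bibitem{WZLZ} R. Wang, X. Zhou, W. Li, and Z. Zhang, ``Maximizing the smallest eigenvalue of grounded Laplacian matrix,'' arXiv:2110.12576, 2021.

\bibitem{WW} G. Wasilkowski and H. Wo\'zniakowski, ``The power of standard information for multivariate approximation in the randomized setting,'' \emph{Math. Comp.}, 2007.

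\bibitem{ZGL} X. Zhu, Z. Ghahramani, and J. Lafferty, ``Semi-supervised learning using Gaussian fields and harmonic functions,'' \emph{ICML}, 2003.

\end{thebibliography}

\section*{Supplementary Material}

The deferred proofs are collected here.
In \S2--\S7, $\eps=1$ and $\eta=0$.

\medskip
\paragraph*{{\bf \S1.} Labeling errors as pendant vertices}

If $\eta=0$, it suffices to divide the weights by $\eps^2$.
If $\eta>0$, do the same, and also join each $x\in\supp(\mu)$ to a new vertex $\tilde x$ by an edge of weight $\mu(x)/\eta^2$.
Move the mass $\mu(x)$ to $\tilde x$, and leave $\nu$ on $V$.
A pair $(f,e)$ becomes the signal equal to $f$ on $V$ and to $f(x)+e(x)$ at $\tilde x$.
This signal is observed exactly, and its energy is
$$
\cL(f)/\eps^2+\|e\|_\mu^2/\eta^2 .
$$
The allowed pairs include all those of energy at most $1$, and each of them has energy at most $2$.
So $R_n$ lies between the minimal error of the new problem and twice that error.

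It remains to check that $\rho_n$ is unchanged.
In the new graph, the mass of a set and its numbers $\ka_k$ depend only on the set $A$ of those $x$ for which it contains $\tilde x$.
Among the signals living on it and equal to $h$ on $V$, the least energy is the denominator in \eqref{Kappa}.
It is attained by the values $h(x)\mathbf 1_A(x)$ at the $\tilde x$, which are linear in $h$.
Conversely, restriction to $V$ is injective on any subspace where $\|\cdot\|_\nu$ is a norm.
The two max-min values therefore agree.

\medskip
\paragraph*{{\bf \S2.} Proof of Lemma \ref{LemCount}}

Let $k=\lfloor D\mu(A)\rfloor$, and let $E$ be the matrix of the form $a\mapsto\cL(\langle a,u\rangle)$, so that $\tr E=\cL(u)$.
Suppose that $\Sigma-\theta(D)E$ were positive definite on a subspace of dimension $k+1$.
The corresponding functions $h=\langle a,u\rangle$ live on $A$ and satisfy $\|h\|_\nu^2\ge a^*\Sigma a>\theta(D)\cL(h)$ for $a\ne0$.
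This would give $\ka_{k+1}(A)>\theta(D)$, contrary to the definition of $\theta$.
Hence $\Sigma-\theta(D)E$ has at most $k$ positive eigenvalues.
Since it is dominated by $\Sigma$, its trace is at most the sum of the $k$ largest eigenvalues of $\Sigma$. \qed

\medskip
\paragraph*{{\bf \S3.} Proof of Lemma \ref{LemLower}}

Assume that $\ka=\ka_k(A)>0$, and let $H$ attain it.
Draw $f$ uniformly from the sphere $\{h\in H:\|h\|_\nu^2=\ka\}$, on which $\cL\le1$.
Given the $x_i$, the subspace $H_0\subseteq H$ of functions vanishing at all of them has dimension at least $k-n_A$.
Let $f_0$ be the orthogonal projection of $f$ onto $H_0$.
The signals $f$ and $f-2f_0$ have the same law and the same labels, and any estimate has average squared error at least $\|f_0\|_\nu^2$ on the two.
The conditional mean of $\|f_0\|_\nu^2$ is $\ka\dim(H_0)/k$, which proves the first claim.

The first two consequences follow from $\bE(1-n_A/k)_+\ge1-n\mu(A)/k$ and from $\mathbb P(n_A=0)=(1-\mu(A))^n$.
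For the third, assume $\ka_2(V)>0$.
A plane attaining $\ka_2(V)$ contains some $h\ne0$ with $\nu$-mean zero.
Let $c$ be a $\mu$-median of $h$, and let $h_\pm=(h-c)_\pm$.
Then
$$
\|h_+\|_\nu^2+\|h_-\|_\nu^2\ge\|h\|_\nu^2,\qquad \cL(h_+)+\cL(h_-)\le\cL(h).
$$
Each of $h_\pm$ lives on a set of $\mu$-mass at most $1/2$, and one of these sets has $\ka_1\ge\ka_2(V)$.
Apply the second consequence to it. \qed

\medskip
\paragraph*{{\bf \S4.} Proof of Lemma \ref{LemDich}}

Assume that $\ka=\theta(D)>0$, and choose $(A,k)$ with $k>D\mu(A)$ and $\ka_k(A)=\ka$.
A $\nu$-orthonormal basis of an extremal subspace defines a map $\psi:V\to\bR^k$ living on $A$, with $\Sigma_\psi=I$ and $\cL(\psi)\le k/\ka$.
Let $c(x,z)$ be the absolute value of the cosine of the angle between $\psi(x)$ and $\psi(z)$, taken to be $0$ if either vector vanishes.
Set
$$
h_z(x)=|\psi(x)|\,\big(c(x,z)-\tfrac1{12}\big)_+,\qquad A_z=\{x:c(x,z)>\tfrac1{12}\}.
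$$
Draw $z$ with probability $\nu(z)|\psi(z)|^2/k$.
If $\psi(x)\ne0$, then $\bE\,c(x,z)^2=1/k$, so $\mathbb P(x\in A_z)\le144/k$.
It follows that $\bE\,\mu(A_z)\le144/D$.
The function $h_z$ is a $2$-Lipschitz function of $\psi$, and only edges meeting $A_z$ contribute to its energy.
Therefore $\bE\,\cL(h_z)\le4\cdot(288/k)\,\cL(\psi)\le1152/\ka$.
By Markov's inequality, the set
$$
W=\{z:\psi(z)\ne0,\ \mu(A_z)\le576/D,\ \cL(h_z)\le4608/\ka\}
$$
has probability at least $1/2$.
If $\|h_z\|_\nu\ge1/12$ for some $z\in W$, then $\ka_1(A_z)\ge\ka/(144\cdot4608)\ge10^{-6}\ka$, and the second alternative holds.

Otherwise, consider $u=\psi\otimes\psi/|\psi|$, with $u=0$ where $\psi=0$.
For two vectors with norms $a,a'$ and signed cosine $\gamma$,
$$
(a-a')^2+2aa'(1-\gamma^2)\le2\big[(a-a')^2+2aa'(1-\gamma)\big],
$$
which shows that $\cL(u)\le2\cL(\psi)\le2k/\ka$.
Let $\Sigma=\sum_{z\in W}\nu(z)u(z)u(z)^*\preceq\Sigma_u$, so that $\tr\Sigma\ge k/2$.
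For $z\in W$, we have
$$
|\psi|\,c(\cdot,z)^2\le\tfrac1{12}|\psi|\,c(\cdot,z)+h_z .
$$
As $|\psi|\,c(\cdot,z)$ has $\nu$-norm $1$, the left-hand side has $\nu$-norm at most $1/6$.
Thus
$$
\tr\Sigma^2\le\sum_{z\in W}\nu(z)|\psi(z)|^2\sum_x\nu(x)|\psi(x)|^2c(x,z)^4\le k/36 .
$$
The $2k$ largest eigenvalues of $\Sigma$ hence sum to at most $(2k\cdot k/36)^{1/2}\le k/4$.
Lemma~\ref{LemCount} with $2D$ in place of $D$ gives $k/2\le k/4+2k\,\theta(2D)/\ka$, which is the first alternative. \qed

\medskip
\paragraph*{{\bf \S5.} Proof of Lemma \ref{LemProbe}}

Take $U=U_\Theta$ and $\alpha=1/(144D)$.
Property \eqref{P1} follows from \eqref{Split}.
Identify $U$ with $\bR^k$ through a $\nu$-orthonormal basis $\psi=(\psi_1,\ldots,\psi_k)$.
The rest of the proof has three steps: {\bf a)}~duality, {\bf b)}~a pointwise estimate, and {\bf c)}~localization.

\emph{Step} {\bf a)}.
Conditions \eqref{P2} and \eqref{P3} involve only the second-moment matrices $\Gamma_x\succeq0$ of $(s,b)\in\bR^{1+k}$ given $x$, for $x\in\supp(\mu)$.
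Call a family $\Gamma=(\Gamma_x)$ of positive semidefinite matrices feasible if the $b$-block of each $\Gamma_x$ has trace at most $1$.
Let $B(\Gamma)$ and $T(\Gamma)$ be the matrices of the forms on the left of \eqref{P2} and \eqref{P3}.
They are linear in $\Gamma$.

It suffices to find a feasible $\Gamma$ with $B(\Gamma)\succeq\alpha I$ and $T(\Gamma)\preceq5\alpha\Theta L$.
Indeed, write $\Gamma_x=\sum_l(s_l,b_l)(s_l,b_l)^*$.
Given $x$, output $(s_l,b_l)/|b_l|$ with probability $|b_l|^2$, and $(0,0)$ with the remaining probability.
This loses only the terms with $b_l=0$, which leaves $B$ unchanged and can only decrease $T$.

Consider the set of pairs $(B',T')$ with $B'\preceq B(\Gamma)$ and $T'\succeq T(\Gamma)$ for some feasible $\Gamma$.
It is convex.
It is also closed, because a bound on $T(\Gamma)$ at the constant signal bounds the remaining diagonal entry of each $\Gamma_x$.
By the separation theorem, it contains $(\alpha I,5\alpha\Theta L)$ provided that
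$$
\sup_\Gamma\big[\tr(YB(\Gamma))-\tr(XT(\Gamma))\big]\ge\alpha\tr Y-5\alpha\Theta\tr(XL)\qquad\mbox{for all }X,Y\succeq0 .
$$
Write $X$ as the Gram matrix of a vector-valued function $u$, so that $\tr(XL)=\cL(u)$.
Decompose $u=F\psi+v$, where $F$ is a matrix and the coordinates of $v$ lie in $U'_\Theta$.
For $x\in V$, define
$$
\beta(x)=\sup_{s\in\bR,\ |b|\le1}\Big[\,|Y^{1/2}b|^2-|s\,u(x)-Fb|^2\Big]\in[0,\infty).
$$
The supremum over $\Gamma$ is at least $\int\beta\,d\mu$.
Our goal is therefore
\begin{equation}
\label{Goal}
\tr Y\le144D\int\beta\,d\mu+5\Theta\,\cL(u).
\end{equation}

\emph{Step} {\bf b)}.
Let $Z=F^*F+Y$.
For $t>0$, let $Z_t$ be obtained from $Z$ by lowering to $t$ every eigenvalue above $t$.
Put
$$
\ell_t(x)=|Z_t^{1/2}\psi(x)|,\qquad a(x)=\tfrac1{\sqrt3}\big(|Y^{1/2}\psi(x)|-|v(x)|\big)_+ .
$$
We claim that
\begin{equation}
\label{Pointwise}
\ell_t(x)\ge a(x)\qquad\mbox{whenever }t\ge\beta(x).
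\end{equation}
Split $\psi(x)=b+q$, where $b$ is its component along the eigenvalues of $Z$ above $t$.
Then $\ell_t(x)^2=t|b|^2+|Fq|^2+|Y^{1/2}q|^2$.
By homogeneity, the definition of $\beta$ gives $|Y^{1/2}b|^2\le\beta(x)|b|^2+|u(x)-Fb|^2$, and here $u(x)-Fb=Fq+v(x)$.
Hence
$$
|Y^{1/2}\psi(x)|\le\sqrt t\,|b|+|Fq|+|Y^{1/2}q|+|v(x)|\le\sqrt3\,\ell_t(x)+|v(x)|,
$$
which proves \eqref{Pointwise}.

\emph{Step} {\bf c)}.
From now on, $t$ ranges over all integer powers of $2$.
Define
$$
d_t=(Z_{2t}-Z_t)^{1/2}\psi,\qquad \chi_t=(1-\ell_t/a)_+,\qquad u_t=\chi_t\,d_t,
$$
with $\chi_t=0$ where $a=0$.
By \eqref{Pointwise}, $u_t$ lives on $\{\beta>t\}$.
Also $\Sigma_{u_t}\preceq\Sigma_{d_t}=Z_{2t}-Z_t\preceq tI$.
Summing Lemma~\ref{LemCount} over $t$, and using $\sum_{t<\beta}t\le2\beta$, we obtain
\begin{equation}
\label{Summed}
\sum_t\|u_t\|_\nu^2\le2D\int\beta\,d\mu+\theta(D)\sum_t\cL(u_t).
\end{equation}

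We first bound the left-hand side from below.
At a vertex where $a>0$, the numbers $\ell_t$ increase from $0$ to at least $a$, and $|d_t|^2=\ell_{2t}^2-\ell_t^2$.
Comparing the sum with an integral gives
\begin{equation}
\label{Mass}
\sum_t|u_t|^2\ge\int_0^a(1-\ell/a)^2\,2\ell\,d\ell=a^2/6 .
\end{equation}

We next bound the energies.
Since $\ell_{2t}^2\le2\ell_t^2$, telescoping shows that
\begin{equation}
\label{Tele}
\sum_{t:\ \chi_t(x)>0}|d_t(x)|^2\le2a(x)^2\qquad\mbox{for every }x .
\end{equation}
Fix an edge $\{x,x'\}$, write $\partial$ for differences along it, and let $\delta=|Z^{1/2}\partial\psi|$.
Then
$$
\sum_t|\partial d_t|^2=\delta^2,\qquad |\partial\ell_t|\le\delta,\qquad |\partial a|\le(\delta+|\partial v|)/\sqrt3 .
$$
If $\chi_t(x)=\chi_t(x')$, then $|\partial u_t|\le|\partial d_t|$.
If $\chi_t(x)>\chi_t(x')$, the identity $a\chi_t=(a-\ell_t)_+$ gives $a(x)(\chi_t(x)-\chi_t(x'))\le2|\partial a|+\delta$, and so
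$$
|\partial u_t|\le|\partial d_t|+\big(2|\partial a|+\delta\big)\frac{|d_t(x)|}{a(x)} .
$$
The remaining case is symmetric.
By \eqref{Tele} at both endpoints,
$$
\Big(\sum_t|\partial u_t|^2\Big)^{1/2}\le\delta+2\big(2|\partial a|+\delta\big)\le\big(3+\tfrac4{\sqrt3}\big)\delta+\tfrac4{\sqrt3}|\partial v|\le\sqrt{34}\,\big(\delta^2+|\partial v|^2\big)^{1/2}.
$$
Summing over edges, and recalling that $\cL(F\psi)+\cL(v)=\cL(u)$, we arrive at
\begin{equation}
\label{Energy}
\sum_t\cL(u_t)\le34\big(\cL(Y^{1/2}\psi)+\cL(u)\big).
\end{equation}

To conclude, note that $\tr Y=\|Y^{1/2}\psi\|_\nu^2\le6\|a\|_\nu^2+2\|v\|_\nu^2$, and that $\|v\|_\nu^2\le\Theta\cL(u)$ by \eqref{Split}.
Inserting \eqref{Mass} and \eqref{Energy} into \eqref{Summed} therefore yields
$$
\tr Y\le72D\int\beta\,d\mu+1224\,\theta(D)\big(\cL(Y^{1/2}\psi)+\cL(u)\big)+2\Theta\,\cL(u).
$$
Now $1224\,\theta(D)\le\Theta/2$, and $\Theta\cL(Y^{1/2}\psi)\le\tr Y$ by \eqref{Split}.
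Rearranging gives \eqref{Goal}. \qed

\medskip
\paragraph*{{\bf \S6.} Proof of Lemma \ref{LemStart}}

A bar denotes the $\nu$-mean.
Testing $\ka_2(V)$ on the span of $\mathbf 1$ and $f$ shows that
\begin{equation}
\label{Poincare}
\|f-\bar f\|_\nu^2\le\ka_2(V)\cL(f)\le2^n\rho_n\cL(f).
\end{equation}
Let $0<\gamma\le1/2$ and $t=4\rho_n\gamma^{-n}$.
Given a vector-valued $u$ with $\bar u=0$ and $\cL(u)\le1$, let $A=\{|u|^2\le t\}$.
The function $h=(\sqrt t-|u|)_+$ lives on $A$ and has $\cL(h)\le1$.
By \eqref{Poincare}, $\|h\|_\nu\ge\sqrt t-\|u\|_\nu\ge\sqrt t/2$.
Thus $\ka_1(A)\ge\rho_n\gamma^{-n}$, and \eqref{Rho} forces $\mu(A)\ge1-\gamma$.

The quantity $\int\varphi|u|^2d\mu$ is bilinear in $\varphi$ and in the Gram matrix of $u$.
These matrices form a compact convex set, as do the $\varphi\in[0,1]^V$ with $\int\varphi\,d\mu\ge1-\gamma$.
For each $u$, the choice $\varphi=\mathbf 1_A$ makes the quantity at most $t$.
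By the minimax theorem, a single $\varphi\in[0,1]^V$ satisfies
\begin{equation}
\label{Phi}
\int\varphi\,d\mu\ge1-\gamma,\qquad \int\varphi\,(f-\bar f)^2d\mu\le t\,\cL(f)\quad\mbox{for all }f .
\end{equation}
For $j\ge1$, take $\gamma=2^{-j-1}$ and $V_j=\{\varphi\ge1/2\}$.
Then $\mu(V\setminus V_j)\le2^{-j}$ and $\int_{V_j}(f-\bar f)^2d\mu\le8\cdot2^{(j+1)n}\rho_n\cL(f)$.
In particular, $V_j\supseteq\supp(\mu)$ once $2^{-j}$ is below the least positive mass $\mu_{\min}$.

The rule finds the least $j$ for which $V_j$ contains a sampled vertex, and selects the first such vertex $x_*$.
If a sample is selected at level $j\ge2$, the other $n+1$ samples all miss $V_{j-1}$.
By independence,
$$
\bE\,(f(x_*)-\bar f)^2\le(n+2)\sum_{j\ge1}2^{-(j-1)(n+1)}\cdot8\cdot2^{(j+1)n}\rho_n\cL(f)=16(n+2)4^n\rho_n\cL(f).
$$
This is at most $24\cdot8^n\rho_n\cL(f)$, and adding \eqref{Poincare} finishes the proof. \qed

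\medskip
\paragraph*{{\bf \S7.} Computing the map}

Neither $\theta$ nor $\rho_n$ needs to be known.
For fixed $\alpha$ and $U$, conditions \eqref{P1}--\eqref{P3} are linear matrix inequalities in $\Theta$ and in the matrices $\Gamma_x$ of \S5.
At each of the $J+1$ levels, we minimize $\Theta$ for each of the at most $N$ spectral subspaces and keep the best result.
Likewise, each set $V_j$ is found by minimizing $t$ in \eqref{Phi}.
Altogether there are $O(N\log(2n)+\log(1/\mu_{\min}))$ semidefinite programs, each of size polynomial in $N$.
They are solved before any label is seen.

Let $p_x=\bE[sb\,|\,x]$ and $B_x=\bE[bb^*\,|\,x]$, in orthonormal coordinates on $U$.
Replace \eqref{Update} by
\begin{equation}
\label{MeanUpdate}
g\leftarrow g-B_{x_i}g+y_i\,p_{x_i}.
\end{equation}
Given the sampled vertices, the draws of the $(s_i,b_i)$ are independent across steps and levels.
The new output is therefore the conditional mean of the old one.
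It is deterministic and linear, and its error is no larger by Jensen's inequality.

\medskip
\paragraph*{{\bf \S8.} Proof of Theorem \ref{ThmFree}}

The lower bound follows from Theorem~\ref{ThmMain} with $\eta=0$, and from the two constant signals $f=\pm\eta$ with $e=-f$, which have the same labels.

For the upper bound, let $\theta_\eta$ be the function $\theta$ formed from \eqref{Kappa} with $\eps=1$ and noise level $\eta$.
We claim that
\begin{equation}
\label{Stable}
\theta_\eta(128D)\le\max\{8\,\theta_0(D),\,16\eta^2\}\qquad\mbox{for }D\ge1 .
\end{equation}
Let $k>128D\mu(A)$, and suppose that $\ka=\ka_k(A)>16\eta^2$ at noise level $\eta$.
An orthonormal basis $\psi$ of an extremal subspace satisfies $\cL(\psi)\le k/\ka$ and $\|\psi\mathbf 1_{V\setminus A}\|_\mu^2\le k/16$.
Since $\mu=\nu$, we have $\|\psi\|_\mu^2=k$, and so $\mu(A)>0$.
Put $t^2=k/(16\mu(A))$ and $u=(1-t/|\psi|)_+\psi$.
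This is a $1$-Lipschitz function of $\psi$, and $\Sigma_u\preceq I$.
It lives on $\{|\psi|>t\}$, a set of mass at most $16\mu(A)$.
Moreover, $\|\psi-u\|_\mu^2\le t^2\mu(A)+k/16=k/8$, so $\|u\|_\mu^2\ge k/4$.
Lemma~\ref{LemCount} on $G$ gives $k/4\le k/8+\theta_0(D)k/\ka$, proving \eqref{Stable}.

Now let $\Theta\ge40000\,\theta_0(D)$ be positive, and form the graph of \S1 with $\eps=1$ and $\eta^2=\Theta/40000$.
By \eqref{Stable}, Lemma~\ref{LemProbe} applies to it with $128D$ and $\Theta$.
In the coordinates $(f,e)$, its spectral subspaces are those of $G$ with $e=0$.
We obtain a probe on $G$ with $U=U_\Theta$ and $\alpha=1/(144\cdot128D)$, for which \eqref{P3} is strengthened to
\begin{equation}
\label{P3S}
\bE\,\big(s\,(f+e)(x)-\langle b,f\rangle_\mu\big)^2\le5\alpha\big(\Theta\,\cL(f)+40000\,\|e\|_\mu^2\big)\qquad\mbox{for all }f,e .
\end{equation}
This is again a linear matrix inequality, and it involves neither $\eps$ nor $\eta$.

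Repeat the construction of Theorem~\ref{ThmMain} with \eqref{P3S} in place of \eqref{P3}, with each $\alpha_j$ divided by $128$, and with $m$ multiplied by $128$.
By \eqref{ThetaRho}, the minimal values satisfy $\Theta_j\le40000\cdot2^{2^j}\rho_n^\circ$.
The analysis of a sweep now gives
$$
\bE\|r_j\|_\mu^2\le6\Theta_j\cL(f)+200000\,\|e\|_\mu^2 .
$$
For $g_{J+1}$, simply take the constant equal to the first label of the third batch.
By \eqref{Poincare}, $\bE\|r_{J+1}\|_\mu^2\le4\cdot2^n\rho_n^\circ\cL(f)+2\|e\|_\mu^2$.
Summing in \eqref{Unroll} as before, and averaging as in \S7, completes the proof. \qed

\medskip
\paragraph*{{\bf \S9.} Proof of Theorem \ref{ThmGauss}}

For the upper bound, let $k$ attain the minimum in $\Phi_n$.
Use the map of \S8 in the form \eqref{MeanUpdate}, with the spaces $U_{\Theta_j}$ and
$$
\Theta_j=\max\big\{40000\cdot2^{2^j}\rho_n^\circ,\ 1/\la_{k+1}\big\}.
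$$
These spaces have dimension at most $k$.
Without Gaussian noise, the error is at most $C(\eps^2\rho_n^\circ+\eps^2/\la_{k+1}+\eta^2)$.
By linearity, it remains to bound the output on pure Gaussian noise.

Consider one level.
Taking $f=0$ in \eqref{P3S} gives $\bE[s^2|x]\le C\alpha$.
Taking $e=-f$ with $f\in U$, and using \eqref{Split}, gives $\bE B_x\preceq C\alpha I$.
Hence
$$
\bE|p_x|^2\le\bE\big(\bE[s^2|x]\,\tr B_x\big)\le C\alpha^2k .
$$
Since $0\preceq B_x\preceq I$, we have $|(I-B_x)z|^2\le|z|^2-z^*B_xz$, so the operators $K_j$ keep their two contraction properties.
Within a sweep started at $0$, each update multiplies the mean square by at most $1-\alpha$ and adds at most $C\sigma^2\alpha^2k$.
Thus $\bE\|r_j\|_\mu^2\le C\sigma^2\alpha_jk\le C\sigma^22^jk/n$ for $j\le J$, while $\bE\|r_{J+1}\|_\mu^2=\sigma^2\le\sigma^22^J/n$.
By \eqref{Unroll}, the output has mean square at most $C\sigma^2k/n$.

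For the lower bound, note that $R_n^\sigma\ge R_n$, because a randomized map can add the noise itself.
Theorem~\ref{ThmFree} thus accounts for the first two terms of $\Phi_{Cn}$.
The third follows from Assouad's classical argument.
Let $k$ be the largest index with $\la_k\sigma^2k/n\le\eps^2$.
Then the minimum in $\Phi_n$ is at most $3\sigma^2k/n$.
With $\psi_1,\ldots,\psi_k$ the first orthonormal eigenvectors and $\delta^2=\sigma^2/(4n)$, all signals $\delta\sum_{l\le k}\pm\psi_l$ have energy at most $\eps^2$.
Flipping one sign changes the law of the data by $1/2$ in Kullback--Leibler divergence, hence by at most $1/2$ in total variation.
Under uniformly random signs, each coefficient therefore has mean squared error at least $\delta^2/4$.
This gives $R_n^\sigma\ge\sigma^2k/(16n)$, as required. \qed

\end{document}
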